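\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{The Quantum Attenuator Minimizes the Output Entropy Among Markovian Evolutions with Given Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thermal states are known to minimize the output entropy of the quantum-limited attenuator of transmissivity $\lambda$ at fixed input entropy.
We prove that the one-mode minimum does not decrease if the channel is optimized as well.
The competitors are all the evolutions, on any separable Hilbert space, that amplify the identity operator in arbitrarily small steps by an accumulated factor of at most $1/\lambda$.
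They need not be Gaussian, and may contain arbitrary unitary controls.
The proof rests on a majorization theorem that compares any such evolution with the attenuator.
For the same evolutions we obtain sharp inequalities between the input and output R\'enyi entropies, with both orders below one or both above one.
Finally, we extend the multimode von Neumann bound to products of attenuators and finite-dimensional channels of this class, provided that the input is classical on all but one of the finite-dimensional factors.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ttenuation} can lower the entropy of a signal because it compresses phase space.
For a classical signal, a diffeomorphism with Jacobian at least $\lambda$ lowers the differential entropy by at most $\ln(1/\lambda)$, and a linear rescaling attains this bound.
Nonlinear processing therefore gives no advantage at fixed compression.

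The quantum counterpart of the phase-space volume is the identity operator $\I$.
A quantum channel $\Lambda$ with $\Lambda(\I)\leq\I/\lambda$ satisfies \cite{holevogain}
\begin{equation}\label{gain}
S(\Lambda(\rho))\geq S(\rho)+\ln\lambda\;,
\end{equation}
which says nothing at low entropy.
The one-mode quantum-limited attenuator $\Phi_\lambda$ has $\Phi_\lambda(\I)=\I/\lambda$.
De Palma, Trevisan and Giovannetti \cite{source} proved that it obeys the stronger bound
\begin{equation}\label{old}
S(\Phi_\lambda(\rho))\geq g\left(\lambda\,g^{-1}(S(\rho))\right)\;,
\end{equation}
where $g(E)$ is the entropy of the thermal state with $E$ photons on average.
Thermal states saturate \eqref{old}, as conjectured in \cite{guha}.

This result was extended to the one-mode phase-covariant Gaussian channels \cite{prl} and to Schatten norms of order above one \cite{norms}.
For many modes, the sharp bound was first obtained for inputs diagonal in a product basis \cite{diag} and for entanglement-breaking Gaussian channels \cite{eb}.
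The multimode version of \eqref{old} for all finite-energy inputs follows from the recent proof of the entropy photon-number inequality \cite{epni}.
Gao and Adesso \cite{gao} adapted that proof to general Gaussian channels, and Beigi and Mehrabi \cite{beigi} derived some multimode bounds from inequalities for qubits.
In all these results the channel is given and only the input is optimized.

Here we prove that \eqref{old} holds for every Markovian evolution whose accumulated compression is at most $1/\lambda$ (Theorem \ref{thmmain}).
The system can be arbitrary, and neither commutation relations nor an energy bound are assumed.
Thus, at a given compression, no Markovian process removes more entropy than linear loss acting on a thermal state.
For a Lindblad equation with bounded coefficients, the hypothesis reduces to an upper bound on $\sum_j[L_j,L_j^\dag]$, where the $L_j$ are the jump operators (Corollary \ref{corlind}).

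The main tool is a majorization theorem (Theorem \ref{thmmaj}).
Its closest predecessors are the theorems on passive inputs for Gaussian channels \cite{passive} and for single-jump lossy channels \cite{single}, from which we take the idea of following the partial sums of the eigenvalues along the evolution.
Those theorems compare two inputs of the same channel, while ours compares different channels.
The estimate for a single step is the rescaling of Lorenz curves familiar from one-shot thermodynamics \cite{faist}.

We then strengthen Theorem \ref{thmmain} in two ways.
First, we prove sharp inequalities for R\'enyi entropies (Theorem \ref{thmrenyi}).
For orders below one they are, to our knowledge, new even for the attenuator itself.
Second, we prove the sharp $n$-mode bound when some of the attenuators are replaced by finite-dimensional Markovian channels (Theorem \ref{thmmany}).
One of the finite-dimensional systems may be entangled with all the modes, but the others must have classical inputs.
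This last theorem uses the variational method and an interpolation theorem of \cite{epni}; the other results are independent of that work.

Section \ref{setup} contains the definitions and the main statements, and Section \ref{secmaj} the majorization theorem.
Theorems \ref{thmmain}, \ref{thmrenyi} and \ref{thmmany} are proved in Sections \ref{secproof}, \ref{secrenyi} and \ref{secmany}.
Section \ref{seclind} treats Lindblad equations and Markov chains, and Section \ref{secconcl} concludes.
Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Setup and main results}\label{setup}
All Hilbert spaces are separable.
One bosonic mode has ladder operator $a$ and Fock basis $\{|k\rangle\}_{k\geq0}$.
The thermal state with mean photon number $E\geq0$ is
\begin{equation}
\omega_E=\frac{1}{E+1}\sum_{k=0}^\infty\left(\frac{E}{E+1}\right)^k|k\rangle\langle k|\;,
\end{equation}
and its entropy is $g(E)=(E+1)\ln(E+1)-E\ln E$.
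We set $g(\infty)=\infty$.

The thermal attenuator $\Phi_{\lambda,\delta}$ adjoins a mode $b$ in the state $\omega_\delta$ and keeps only the mode $\sqrt\lambda\,a+\sqrt{1-\lambda}\,b$.
It maps $\omega_E$ to $\omega_{\lambda E+(1-\lambda)\delta}$.
The quantum-limited attenuator is $\Phi_\lambda=\Phi_{\lambda,0}$.
On Fock-diagonal states it acts as the thinning \cite{renyi,passive}
\begin{equation}\label{thin}
[T_\lambda p]_j=\sum_{k\geq j}\binom kj\lambda^j(1-\lambda)^{k-j}\,p_k\;.
\end{equation}

Let $\Lambda$ be a positive trace-preserving linear map between spaces of trace-class operators.
We write $\Lambda(\I)\leq\kappa\,\I$ if $\Lambda(P)\leq\kappa\,\I$ for every finite-rank projector $P$.

\begin{defn}[Divisible map]\label{defdiv}
Let $0<\lambda\leq1$.
The map $\Lambda$ is \emph{$\lambda$-divisible} if, for infinitely many $m$, it can be written as $\Lambda_m\circ\cdots\circ\Lambda_1$, where each $\Lambda_j$ is positive and trace preserving and satisfies
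\begin{equation}
\Lambda_j(\I)\leq\lambda^{-1/m}\,\I\;.
\end{equation}
The factors and the intermediate Hilbert spaces may depend on $m$.
\end{defn}

This is our precise notion of a Markovian evolution with compression at most $1/\lambda$.
The attenuator is $\lambda$-divisible, since $\Phi_\lambda\circ\Phi_{\lambda'}=\Phi_{\lambda\lambda'}$ and $\Phi_\lambda(\I)=\I/\lambda$.
Unitary operations, and more generally unital channels, cost no compression.
Further examples are given in Section \ref{seclind}.

\begin{thm}\label{thmmain}
For every $\lambda$-divisible map $\Lambda$ and every state $\rho$,
\begin{equation}\label{main}
S(\Lambda(\rho))\geq g\left(\lambda\,g^{-1}(S(\rho))\right)\;.
\end{equation}
Equality holds for $\Lambda=\Phi_\lambda$ and $\rho=\omega_E$.
If $\lambda<1$ and $S(\rho)<\infty$, equality requires $\rho$ to have the nonzero eigenvalues of a one-mode thermal state.
\end{thm}

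\begin{rem}
Divisibility cannot be dropped.
The channel that resets a qubit to a pure state has $\Lambda(\I)\leq2\,\I$.
On the maximally mixed state it saturates \eqref{gain} and violates \eqref{main} with $\lambda=1/2$.
\end{rem}

For $\alpha>0$, $\alpha\neq1$, let $\|\rho\|_\alpha=(\Tr\rho^\alpha)^{1/\alpha}$.
The R\'enyi entropy is $S_\alpha(\rho)=\frac{\alpha}{1-\alpha}\ln\|\rho\|_\alpha$.
For thermal states,
\begin{equation}\label{thnorm}
\|\omega_E\|_\alpha=\left((E+1)^\alpha-E^\alpha\right)^{-1/\alpha}\;.
\end{equation}

\begin{thm}\label{thmrenyi}
Let $\Lambda$ be $\lambda$-divisible and let $\rho$ be a state.
If $0<\beta\leq\alpha<1$, then
\begin{equation}\label{reverse}
\|\Lambda(\rho)\|_\beta\geq\|\rho\|_\alpha\;\inf_{E\geq0}\frac{\|\omega_{\lambda E}\|_\beta}{\|\omega_E\|_\alpha}\;.
\end{equation}
If $1<\alpha\leq\beta<\infty$, then
\begin{equation}\label{forward}
\|\Lambda(\rho)\|_\beta\leq\|\rho\|_\alpha\;\sup_{E\geq0}\frac{\|\omega_{\lambda E}\|_\beta}{\|\omega_E\|_\alpha}\;.
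\end{equation}
In both cases, if $E$ attains the extremum and $S_\alpha(\rho)\geq S_\alpha(\omega_E)$, then $S_\beta(\Lambda(\rho))\geq S_\beta(\omega_{\lambda E})$.
\end{thm}
The attenuator with thermal inputs shows that both constants are optimal.
For $\Lambda=\Phi_\lambda$, inequality \eqref{forward} is due to \cite{norms}.

We call a state \emph{classical} on a subsystem if it is invariant under the complete dephasing of that subsystem in some orthonormal basis.

\begin{thm}\label{thmmany}
Let $0<\lambda<1$, $n\geq1$ and $0\leq r\leq n$.
Let $A$ consist of $r$ modes.
Let $\Lambda_1,\ldots,\Lambda_{n-r}$ be completely positive $\lambda$-divisible maps with finite-dimensional inputs $M_1,\ldots,M_{n-r}$ and finite-dimensional outputs.
If a state $\rho$ of $AM_1\ldots M_{n-r}$ is classical on each $M_i$ with $i\geq2$, then
\begin{multline}\label{many}
S\left(\left(\Phi_\lambda^{\otimes r}\otimes\Lambda_1\otimes\cdots\otimes\Lambda_{n-r}\right)(\rho)\right)\\
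\geq n\,g\left(\lambda\,g^{-1}\left(S(\rho)/n\right)\right)\;.
\end{multline}
\end{thm}
The case $r=n$ with finite energy is due to \cite{epni}.
For $r=n-1$ there is no restriction on the input.
The bound is sharp for every $r$: take for the $\Lambda_i$ the attenuator restricted to the first $d$ Fock states, use truncated thermal inputs, and let $d\to\infty$.

\section{Majorization}\label{secmaj}
Let $p_0\geq p_1\geq\ldots$ be the eigenvalues of a state $\rho$, padded with zeros if the rank is finite.
Put $s_\rho(k)=p_0+\ldots+p_{k-1}$ for integer $k\geq0$, and extend $s_\rho$ to $[0,\infty)$ by linear interpolation.
Whatever the Hilbert space of $\rho$, we define the one-mode state
\begin{equation}
\rho^\downarrow=\sum_{k=0}^\infty p_k\,|k\rangle\langle k|\;.
\end{equation}
A state $\sigma$ is majorized by $\tau$ if $s_\sigma\leq s_\tau$.
In this case $\Tr f(\sigma)\geq\Tr f(\tau)$ for every continuous concave $f$ on $[0,1]$ with $f(0)=0$ \cite{wehrl}.

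\begin{thm}[Majorization]\label{thmmaj}
If $\Lambda$ is $\lambda$-divisible, then $\Lambda(\rho)$ is majorized by $\Phi_\lambda(\rho^\downarrow)$ for every state $\rho$.
\end{thm}
\begin{proof}
Fix a factorization as in Definition \ref{defdiv}, and put $\kappa=\lambda^{-1/m}$.
Let $Q$ be a projector of rank at most $k$ on the output of $\Lambda_j$.
Then $0\leq\Lambda_j^\dag(Q)\leq\I$.
For every finite-rank projector $P$,
\begin{equation}
\Tr[P\,\Lambda_j^\dag(Q)]=\Tr[\Lambda_j(P)\,Q]\leq\kappa k\;,
\end{equation}
so $\Tr\Lambda_j^\dag(Q)\leq\kappa k$.
In the eigenbasis of any state $\tau$, the diagonal entries of $\Lambda_j^\dag(Q)$ therefore lie in $[0,1]$ and sum to at most $\kappa k$.
Hence $\Tr[Q\,\Lambda_j(\tau)]\leq s_\tau(\kappa k)$, and maximizing over $Q$ gives
\begin{equation}\label{step}
s_{\Lambda_j(\tau)}(k)\leq s_\tau(\kappa k)=\sum_{l\geq1}\mathsf K(k,l)\,s_\tau(l)\;.
\end{equation}
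Here $\mathsf K$ is the Markov kernel on the positive integers that rounds $\kappa k$ at random to an adjacent integer, preserving its mean.
Since $\mathsf K$ has nonnegative entries, we can iterate \eqref{step}:
\begin{equation}\label{iter}
s_{\Lambda(\rho)}(k)\leq\sum_{l\geq1}\mathsf K^m(k,l)\,s_\rho(l)\;.
\end{equation}

We now let $m\to\infty$.
Fix an integer $L$.
For large $m$ we have $(\kappa-1)L<1$, and the restriction of $\mathsf K$ to $\{1,\ldots,L\}$ is $1+(\kappa-1)\mathsf G$, where the only nonzero entries of $\mathsf G$ are
\begin{equation}
\mathsf G(k,k)=-k\;,\qquad\mathsf G(k,k+1)=k\;.
\end{equation}
The chain never moves down, so restriction commutes with taking powers.
Since $m(\kappa-1)\to t=\ln(1/\lambda)$, the restriction of $\mathsf K^m$ tends to $e^{t\mathsf G}$.
This is the transition matrix of the Yule process \cite{feller}, so for $l\geq k$
\begin{equation}\label{yule}
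\lim_{m\to\infty}\mathsf K^m(k,l)=\binom{l-1}{k-1}\lambda^k(1-\lambda)^{l-k}\;.
\end{equation}
The right-hand side is the law of the position $L_k$ of the $k$-th success in independent trials with success probability $\lambda$.
The limit has total mass one, so the convergence holds in total variation.

Let $X$ have law $p$ and be independent of the trials.
Then $s_\rho(l)=\Pr(X<l)$, and \eqref{iter} gives
\begin{equation}
s_{\Lambda(\rho)}(k)\leq\Pr(X<L_k)=\sum_{j<k}[T_\lambda p]_j\;.
\end{equation}
The equality holds because $X<L_k$ means that the first $X$ trials contain fewer than $k$ successes.
The last sum consists of $k$ eigenvalues of $\Phi_\lambda(\rho^\downarrow)$, so it is at most $s_{\Phi_\lambda(\rho^\downarrow)}(k)$.
\end{proof}

\section{Proof of Theorem \ref{thmmain}}\label{secproof}
Let $p$ be the decreasing sequence of eigenvalues of $\rho$, and let $H$ denote the Shannon entropy.
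Inequality \eqref{old} is proved in \cite{source} for every one-mode state, including those of infinite entropy.
Together with Theorem \ref{thmmaj} it gives
\begin{equation}\label{chain}
S(\Lambda(\rho))\geq H(T_\lambda p)\geq g\left(\lambda\,g^{-1}(H(p))\right)\;,
\end{equation}
which is \eqref{main}.

The equality case and Theorem \ref{thmrenyi} both rest on a recursion for the thinning.
For a sequence $v$, let $(u,v)$ be the sequence obtained by placing the number $u$ in front of $v$.

\begin{lem}\label{lemrec}
If $x=(x_0,x')$ is nonnegative and summable, then
\begin{equation}\label{rec}
T_\lambda x=(1-\lambda)\,T_\lambda x'+\left(x_0,\;\lambda\,T_\lambda x'\right)\;.
\end{equation}
\end{lem}
\begin{proof}
Insert $\binom{k+1}{j}=\binom kj+\binom k{j-1}$ in \eqref{thin}.
\end{proof}

For $0<\lambda<1$ and $E>0$, define
\begin{equation}\label{muc}
\mu=\frac{\lambda\,g'(\lambda E)}{g'(E)}\;,\qquad c=g(\lambda E)-\mu\,g(E)\;.
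\end{equation}
By Lemma \ref{lemtan},
\begin{equation}\label{tangent}
g(\lambda y)-\mu\,g(y)\geq c\qquad\text{for all }y\geq0\;,
\end{equation}
with equality only at $y=E$.
Hence, by \eqref{old}, $F(x):=H(T_\lambda x)-\mu H(x)\geq c$ for every distribution $x$ of finite entropy.

Suppose that equality holds in \eqref{main}, with $\lambda<1$ and $S(\rho)=g(E)<\infty$.
If $E=0$, then $\rho$ is pure and we are done.
Otherwise \eqref{chain} gives $F(p)=c$.
The point mass at zero has $F=0>c$, so we can write $p=(1-\theta,\theta p')$, with $0<\theta<1$ and $p'$ a decreasing distribution.
Put $y=\theta/(1-\theta)$.
The grouping rule for the entropy gives
\begin{equation}
H(p)=\theta H(p')+(1-\theta)\,g(y)\;.
\end{equation}
Applying concavity to the two terms of \eqref{rec}, and then the grouping rule to the second term, gives
\begin{equation}
H(T_\lambda p)\geq\theta H(T_\lambda p')+(1-\theta)\,g(\lambda y)\;.
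\end{equation}
Therefore
\begin{equation}
c=F(p)\geq\theta F(p')+(1-\theta)\left(g(\lambda y)-\mu\,g(y)\right)\;.
\end{equation}
This forces $y=E$ and $F(p')=c$.
Repeating the argument with $p'$, and so on, shows that $p$ is geometric with mean $E$.

\section{Proof of Theorem \ref{thmrenyi}}\label{secrenyi}
We reduce the claim to an inequality between two numbers, in the spirit of the inductive proof of hypercontractivity \cite{bonami}.
Here the induction runs over the photon number.

Let $C$ be the infimum in \eqref{reverse} or the supremum in \eqref{forward}.
By \eqref{thnorm}, the ratio that defines $C$ is positive, continuous, and asymptotic to a positive multiple of $E^{1/\beta-1/\alpha}$.
Hence $0<C<\infty$ in both cases.

\begin{lem}\label{lemtwo}
If $0<\beta\leq\alpha<1$, then for all $u,v\geq0$
\begin{equation}\label{two}
(1-\lambda)v+\left(u^\beta+\lambda^\beta v^\beta\right)^{1/\beta}\geq\left(C^\alpha u^\alpha+v^\alpha\right)^{1/\alpha}.
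\end{equation}
If $1<\alpha\leq\beta<\infty$, the opposite inequality holds.
\end{lem}
\begin{proof}
For $u=0$ the two sides are equal.
The function $E\,\|\omega_{\lambda E}\|_\beta$ is continuous, vanishes at $E=0$ and is unbounded.
By homogeneity, we may thus assume that $v=E$ and $u=1/\|\omega_{\lambda E}\|_\beta$ for some $E\geq0$.
By \eqref{thnorm}, the left-hand side of \eqref{two} is then $(1-\lambda)E+\lambda E+1=E+1$.
The claim becomes $(E+1)^\alpha-E^\alpha\geq C^\alpha u^\alpha$, that is,
\begin{equation}
\|\omega_{\lambda E}\|_\beta\geq C\,\|\omega_E\|_\alpha\;,
\end{equation}
or the opposite inequality in the second case.
Both follow from the definition of $C$.
\end{proof}

Let $0<\beta\leq\alpha<1$, and let $x=(x_0,x')$ be nonnegative with finite support.
Put $v=\|T_\lambda x'\|_\beta$.
The reverse Minkowski inequality applied to \eqref{rec} gives
\begin{equation}
\|T_\lambda x\|_\beta\geq(1-\lambda)v+\left(x_0^\beta+\lambda^\beta v^\beta\right)^{1/\beta}\;.
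\end{equation}
By Lemma \ref{lemtwo},
\begin{equation}
\|T_\lambda x\|_\beta^\alpha\geq C^\alpha x_0^\alpha+\|T_\lambda x'\|_\beta^\alpha\;.
\end{equation}
Iterating, we get $\|T_\lambda x\|_\beta\geq C\|x\|_\alpha$.
Monotone convergence extends this to the eigenvalue sequence $p$ of any state $\rho$.
Theorem \ref{thmmaj} gives $\|\Lambda(\rho)\|_\beta\geq\|T_\lambda p\|_\beta$, and \eqref{reverse} follows.

For $1<\alpha\leq\beta$ we use the ordinary Minkowski inequality.
Every inequality above is reversed, and we obtain \eqref{forward}.
The statement on R\'enyi entropies follows by taking logarithms.

\begin{rem}
For $\beta<\alpha<1$ the infimum in \eqref{reverse} is attained, since the ratio diverges as $E\to\infty$.
Near zero the ratio is $1+(\lambda E)^\beta/\beta+o(E^\beta)$, so the vacuum is always a strict local minimizer among thermal states.
It is not always a global one.
For $\lambda<1$ and $\beta=\alpha$ the ratio tends to $\lambda^{1/\alpha-1}<1$, so by continuity $C<1$ whenever $\beta$ is close enough to $\alpha$.
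\end{rem}

\section{Proof of Theorem \ref{thmmany}}\label{secmany}
Fix $E>0$, and let $\mu$ and $c$ be as in \eqref{muc}.
We control the finite-dimensional systems with Theorem \ref{thmmain}, and add the modes with the following lemma.

\begin{lem}\label{lemadd}
Let $\Psi$ be a quantum channel with finite-dimensional input $M$ and finite-dimensional output.
Suppose that $S(\Psi(\tau))\geq\mu S(\tau)+c'$ for every state $\tau$.
Then every state $\rho$ of $AM$ satisfies
\begin{equation}\label{add}
S\left((\Phi_\lambda^{\otimes r}\otimes\Psi)(\rho)\right)\geq\mu\,S(\rho)+rc+c'\;.
\end{equation}
\end{lem}

Let $\Psi$ dephase $M_2,\ldots,M_{n-r}$ in their classical bases and then apply $\Lambda_1\otimes\cdots\otimes\Lambda_{n-r}$, with outputs $B_1,\ldots,B_{n-r}$.
For any input $\tau$, let $M_i$ denote the systems after the dephasing.
Then
\begin{align}
S(\Psi(\tau))&=\sum_iS(B_i|B_{>i})\geq\sum_iS(B_i|M_{>i})\nonumber\\
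&\geq\sum_i\left(\mu\,S(M_i|M_{>i})+c\right)\nonumber\\
&\geq\mu\,S(\tau)+(n-r)\,c\;.
\end{align}
The first inequality is data processing.
The second is Theorem \ref{thmmain} with \eqref{tangent}, applied for each value of the classical register $M_{>i}$.
The third holds because dephasing does not lower the entropy.

By Lemma \ref{lemadd}, the left-hand side of \eqref{many} is at least $\mu S(\rho)+nc$.
If $0<S(\rho)<\infty$, the choice $E=g^{-1}(S(\rho)/n)$ gives \eqref{many}.
If $S(\rho)=\infty$ any $E$ will do, and the case $S(\rho)=0$ is trivial.

The rest of this section proves Lemma \ref{lemadd}, where we may assume $r\geq1$.
The strategy is that of \cite{epni}, also used in \cite[Proposition 2]{gao}: the second variation at a minimizer is strengthened by interpolation and compared with the first variation along a thermal relaxation.
Those works treat Gaussian channels alone, so we give the full argument in the presence of $\Psi$.

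\subsection{Preliminaries}
Put $f(x)=x/\sinh x$, with $f(0)=1$.
We use the four-weight interpolation theorem of \cite[Section 3]{epni}, with a single target space.

\begin{thm}[Interpolation \cite{epni}]\label{thmint}
Assign parameters $m>0$ and $x,y\in\mathbb R$ to each coordinate of two $\ell^2$ spaces.
Let $\mathcal T$ be a linear subspace of the first space that is invariant under multiplication by functions of $(m,x,y)$.
Assume that $(m,x,y)$ takes finitely many values on the support of each $z\in\mathcal T$.
Let $L$ be a linear map from $\mathcal T$ to the second space.
If
\begin{equation}\label{comp}
\sum w\,|Lz|^2\leq\sum w\,|z|^2\qquad\text{for all }z\in\mathcal T
\end{equation}
holds for the four weights $w=mf(x)e^{\pm x}$ and $w=mf(y)e^{\pm y}$, then it holds for $w=mf(x)f(y)/f(x+y)$.
The sums run over the coordinates of the respective spaces.
\end{thm}

Let $N=\sum_{i=1}^ra_i^\dag a_i$.
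A state $\tau$ of the modes and of a finite-dimensional system has finite energy if $\langle N\rangle_\tau<\infty$.
The states with $\langle N\rangle_\tau$ at most a given constant form a compact set in the trace norm, on which the entropy is continuous \cite{holevobook}.

Let $\ell(u,v)=(u-v)/(\ln u-\ln v)$ be the logarithmic mean, extended by continuity to $u,v\geq0$.
Let $\tau$ have finite energy and eigenvalues $p_j$, and take matrix elements in a complete eigenbasis of $\tau$.
We define
\begin{align}
G_E(\tau)&=g'(E)\,\langle N\rangle_\tau-S(\tau)\;,\\
D_{E,i}(\tau)&=(E+1)\,a_i\tau-E\,\tau a_i\;,\\
Q_\tau(Z)&=\sum_{j,k}\ell(p_k,p_j)\,|Z_{jk}|^2\;,\\
Q_{E,\tau}(Z)&=\sum_{j,k}\ell\left((E+1)p_k,Ep_j\right)|Z_{jk}|^2\;,\\
I_{E,i}(\tau)&=\sum_{j,k}\frac{|D_{E,i}(\tau)_{jk}|^2}{\ell\left((E+1)p_k,Ep_j\right)}\;,
\end{align}
and $I_E=\sum_iI_{E,i}$.
The operators $D_{E,i}(\tau)$ are trace class.
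We use the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.
In particular, if $I_E(\tau)<\infty$, then $D_{E,i}(\tau)_{jk}=0$ unless $p_j,p_k>0$.
By Lemma \ref{lemprod}, $I_E$ controls the decay of $G_E$ under the semigroup $\mathcal P_{E,t}=\Phi_{e^{-t},E}^{\otimes r}\otimes\mathrm{id}$.

\subsection{The minimizer}
Fix $\delta>0$, and put
\begin{equation}
E'=\lambda E+(1-\lambda)\delta\;,\quad h=g'(E)\;,\quad h'=g'(E')\;.
\end{equation}
Since $g'$ is strictly decreasing, $\mu h>\lambda h'$.
Let $\Theta=\Phi_{\lambda,\delta}^{\otimes r}\otimes\Psi$, and consider on the finite-energy states
\begin{align}\label{funct}
\mathcal F(\tau)&=\mu\,G_E(\tau)-G_{E'}(\Theta(\tau))\nonumber\\
&=S(\Theta(\tau))-\mu S(\tau)+(\mu h-\lambda h')\langle N\rangle_\tau+\mathrm{const}\;.
\end{align}
We have $S(\tau)\leq r\,g(\langle N\rangle_\tau/r)+\ln\dim M$, so the sublevel sets of $\mathcal F$ have bounded energy.
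Hence $\mathcal F$ has a minimizer $\rho_*$, whose eigenvalues we call $p_j$.
A displacement of the input changes neither entropy in \eqref{funct}, so minimality implies $\Tr[a_i\rho_*]=0$ for all $i$.
We will show that $I_E(\rho_*)=0$.

For $0\leq s\leq1$, the composition rule for attenuators gives
\begin{equation}\label{commute}
\Theta_s:=\mathcal P_{E',s}\circ\Theta=\Theta\circ\mathcal P_{E,s}=\Phi_{\lambda_s,\delta_s}^{\otimes r}\otimes\Psi\;,
\end{equation}
where $\lambda_s=\lambda e^{-s}$ and $(1-\lambda_s)\delta_s=E'-\lambda_sE>0$.
Let $\sigma_s=\Theta_s(\rho_*)$, with eigenvalues $q_j$ and support projector $\Pi$.

\subsection{First variation}
Let $\Gamma=\rho_*\otimes\omega_{\delta_s}^{\otimes r}$.
Let $b_i$ be the environment modes, and let $c_i=\sqrt{\lambda_s}\,a_i+\sqrt{1-\lambda_s}\,b_i$ be the output modes.
Let $\mathcal R$ be the map that discards the complementary modes and applies $\Psi$, so that $\mathcal R(\Gamma)=\sigma_s$.
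Commutators with discarded modes vanish under $\mathcal R$, hence
\begin{equation}\label{comm}
[c_i,\sigma_s]=\frac{\mathcal R([a_i,\Gamma])}{\sqrt{\lambda_s}}=\frac{\mathcal R([b_i,\Gamma])}{\sqrt{1-\lambda_s}}\;.
\end{equation}
Since the environment is thermal,
\begin{equation}\label{kms}
[b_i,\Gamma]=-\frac{b_i\Gamma}{\delta_s}=-\frac{\Gamma b_i}{\delta_s+1}\;.
\end{equation}
Moreover,
\begin{align}\label{twoforms}
D_{E',i}(\sigma_s)&=c_i\sigma_s+E'\,[c_i,\sigma_s]\nonumber\\
&=\sigma_sc_i+(E'+1)\,[c_i,\sigma_s]\;.
\end{align}
Insert $E'=\lambda_sE+(1-\lambda_s)\delta_s$ in the first line.
By \eqref{comm} and \eqref{kms} the terms containing $b_i$ cancel, and
\begin{equation}\label{intertwine}
D_{E',i}(\sigma_s)=\sqrt{\lambda_s}\;\Theta_s\left(D_{E,i}(\rho_*)\right)\;.
\end{equation}
In particular, $D_{E',i}(\sigma_s)$ is traceless.

The same three identities also express $D_{E',i}(\sigma_s)$ both as $\mathcal R(u\Gamma)$ and as $\mathcal R(\Gamma v)$.
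Here $u$ and $v$ are linear combinations of $a_i$ and $b_i$, with coefficients bounded uniformly in $s\in[0,1]$.
By the Cauchy--Schwarz inequality, there is $K<\infty$ independent of $s$ such that, for every bounded $Z$,
\begin{multline}
\left|\Tr[Z^\dag D_{E',i}(\sigma_s)]\right|^2\\
\leq K\min\left\{\Tr[\sigma_sZ^\dag Z],\;\Tr[\sigma_sZZ^\dag]\right\}\;.
\end{multline}
Thus the sum of $|D_{E',i}(\sigma_s)_{jk}|^2$ is at most $K$ with either of the weights $1/q_k$ and $1/q_j$.
The logarithmic mean is at least the smaller of its arguments, so $I_{E'}(\sigma_s)$ is bounded uniformly in $s$.

By \eqref{commute}, the inequality $\mathcal F(\mathcal P_{E,t}(\rho_*))\geq\mathcal F(\rho_*)$ reads
\begin{multline}
\mu\left(G_E(\rho_*)-G_E(\mathcal P_{E,t}(\rho_*))\right)\\
\leq G_{E'}(\sigma_0)-G_{E'}(\sigma_t)\;.
\end{multline}
Dividing by $t$ and applying Lemma \ref{lemprod} to both sides, we get
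\begin{equation}\label{first}
\mu\,I_E(\rho_*)\leq\sup_{0\leq s\leq1}I_{E'}(\sigma_s)<\infty\;.
\end{equation}

\subsection{Second variation}
Fix $s$.
Let $\mathcal T$ be the space of operators $Z=Z_0+\zeta\,\Pi$ with $\Tr[\sigma_sZ]=0$, where $\zeta\in\mathbb C$ and $Z_0$ is a finite matrix in the eigenvectors of $\sigma_s$ with positive eigenvalue.
For $Z\in\mathcal T$ put $Y=\Theta_s^\dag(Z)$, so that $\Tr[\rho_*Y]=0$.
We claim that
\begin{equation}\label{second}
Q_{\rho_*}(Y)\leq\mu\,Q_{\sigma_s}(Z)\;.
\end{equation}
Both forms split over Hermitian and anti-Hermitian parts, so we may take $Z$ Hermitian.

Let $X$ be a finite traceless Hermitian matrix in the eigenvectors of $\rho_*$ with positive eigenvalue.
For small $\epsilon$, the operators $\rho_*\pm\epsilon X$ are finite-energy states.
The energy terms cancel in $\sum_\pm\mathcal F(\rho_*\pm\epsilon X)\geq2\mathcal F(\rho_*)$.
Writing the entropy differences as relative entropies and using data processing under $\mathcal P_{E',s}$, we get
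\begin{equation}\label{holevo}
\sum_\pm S(\sigma_s\pm\epsilon\Theta_s(X)\|\sigma_s)\leq\mu\sum_\pm S(\rho_*\pm\epsilon X\|\rho_*)\;.
\end{equation}
In finite dimension, for $X$ traceless and supported in the support of a state $\tau$ with eigenvalues $t_j$,
\begin{equation}
\sum_\pm S(\tau\pm\epsilon X\|\tau)=\epsilon^2\sum_{j,k}\frac{|X_{jk}|^2}{\ell(t_j,t_k)}+o(\epsilon^2)\;.
\end{equation}
This applies directly to the right-hand side of \eqref{holevo}.
On the left, we first apply the channel that keeps a finite block containing $Z_0$ and replaces the complementary block by its trace.
We then expand, and use $|x|^2/\ell\geq2\,\mathrm{Re}(\bar zx)-\ell|z|^2$ in each entry.
The result is
\begin{equation}\label{dual}
2\Tr[XY]-Q_{\sigma_s}(Z)\leq\mu\sum_{j,k}\frac{|X_{jk}|^2}{\ell(p_j,p_k)}\;.
\end{equation}
Choose $X_{jk}=\ell(p_j,p_k)(Y-y_d\I)_{jk}/\mu$ on the first $d$ eigenvectors in the support of $\rho_*$, with the number $y_d$ fixed by $\Tr X=0$.
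Then \eqref{dual} becomes
\begin{equation}
\sum_{j,k<d}\ell(p_j,p_k)\,|(Y-y_d\I)_{jk}|^2\leq\mu\,Q_{\sigma_s}(Z)\;.
\end{equation}
As the block exhausts the support, $y_d\to\Tr[\rho_*Y]=0$, and Fatou's lemma gives \eqref{second}.

\subsection{Interpolation}
Choose $\xi>1$ so close to one that
\begin{equation}\label{xi}
\xi\lambda h'\leq\mu h\;,\quad\xi\lambda E\leq E'\;,\quad\xi\lambda(E+1)\leq E'+1\;.
\end{equation}
We apply Theorem \ref{thmint} to the map $Z\mapsto Y$.
The first space has coordinates $\sqrt{\ell(q_j,q_k)}\,Z_{jk}$ for $q_j,q_k>0$, with
\begin{equation}
m=1\;,\qquad x=\tfrac12\ln\frac{q_k}{q_j}\;,\qquad y=\frac{h'}2\;.
\end{equation}
The second has coordinates $\sqrt{\ell(p_j,p_k)}\,Y_{jk}$ for $p_j,p_k>0$, with
\begin{equation}
m=\frac{\xi\lambda h'}{\mu h}\leq1\;,\qquad x=\tfrac12\ln\frac{p_k}{p_j}\;,\qquad y=\frac h2\;.
\end{equation}
Bounded operators have square-summable coordinates.
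All diagonal entries have $x=0$, so $\mathcal T$ satisfies the hypotheses of the theorem.

On the second space, the four weights give $|Y_{jk}|^2$ the coefficients
\begin{equation}
mp_k,\;\; mp_j,\;\; mh(E+1)\,\ell(p_j,p_k),\;\; mhE\,\ell(p_j,p_k)\;,
\end{equation}
and the interpolated weight gives it $mh\,\ell((E+1)p_k,Ep_j)$.
The same formulas hold on the first space with $1,q,E',h'$ in place of $m,p,E,h$.

For the first two weights, \eqref{comp} follows from $m\leq1$ and the Kadison--Schwarz inequalities $Y^\dag Y\leq\Theta_s^\dag(Z^\dag Z)$ and $YY^\dag\leq\Theta_s^\dag(ZZ^\dag)$.
For the other two, it follows from \eqref{second} and \eqref{xi}.
Theorem \ref{thmint} then gives
\begin{equation}\label{interp}
\lambda\,Q_{E,\rho_*}(Y)\leq\frac\mu\xi\,Q_{E',\sigma_s}(Z)\;.
\end{equation}
Since $I_E(\rho_*)<\infty$, we obtain from \eqref{intertwine}, the Cauchy--Schwarz inequality and \eqref{interp}
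\begin{equation}\label{test}
\left|\Tr[Z^\dag D_{E',i}(\sigma_s)]\right|^2\leq\frac\mu\xi\,I_{E,i}(\rho_*)\,Q_{E',\sigma_s}(Z)\;.
\end{equation}
This also holds for every finite matrix $Z_0$ on the support of $\sigma_s$.
Indeed, subtracting $\Tr[\sigma_sZ_0]\,\Pi$ leaves the left-hand side unchanged and does not increase $Q_{E',\sigma_s}$.
Optimizing over $Z_0$ and summing over $i$, we get $I_{E'}(\sigma_s)\leq(\mu/\xi)\,I_E(\rho_*)$ for all $s$.
Since $\xi>1$, \eqref{first} forces $I_E(\rho_*)=0$.

\subsection{End of the proof of Lemma \ref{lemadd}}
We have shown that $(E+1)a_i\rho_*=E\rho_*a_i$ for all $i$.
The Fock blocks $\rho_{\mathbf k,\mathbf l}$ of $\rho_*$, which are operators on $M$, therefore satisfy
\begin{equation}
(E+1)\sqrt{k_i+1}\;\rho_{\mathbf k+\mathbf e_i,\mathbf l}=E\sqrt{l_i}\;\rho_{\mathbf k,\mathbf l-\mathbf e_i}\;.
\end{equation}
By induction on $l_i$, a block vanishes if $k_i>l_i$ for some $i$.
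By Hermiticity all off-diagonal blocks vanish, and the recursion for the diagonal ones gives $\rho_*=\omega_E^{\otimes r}\otimes\tau$ for some state $\tau$ of $M$.
Hence every finite-energy $\rho$ satisfies
\begin{multline}
S(\Theta(\rho))-\mu S(\rho)+(\mu h-\lambda h')\left(\langle N\rangle_\rho-rE\right)\\
\geq r\left(g(E')-\mu\,g(E)\right)+c'\;.
\end{multline}
As $\delta\to0$ we have $\lambda h'\to\mu h$, and $\Theta(\rho)$ converges with bounded energy to $(\Phi_\lambda^{\otimes r}\otimes\Psi)(\rho)$.
This proves \eqref{add} for finite energy.

Now let $\rho$ be arbitrary, with output $\sigma$.
For $0<t<1$, the state $\rho_t=t^N\rho\,t^N/\pi_t$ has finite energy, where $\pi_t$ is the normalization.
As $t\to1$, we have $\pi_t\to1$ and $\rho_t\to\rho$.
The beam splitter conserves the photon number, so $t^N$ at its input acts as $t^N\otimes t^N$ on its two outputs.
The output of $\pi_t\rho_t$ is therefore $t^N\sigma't^N$ for some $0\leq\sigma'\leq\sigma$, and its ordered eigenvalues are bounded one by one by those of $\sigma$.
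The function $-\sum_jx_j\ln(x_j/\sum_kx_k)$ is increasing in each $x_j$.
Hence the output of $\rho_t$ has entropy at most $S(\sigma)/\pi_t$, and
\begin{equation}
S(\sigma)/\pi_t\geq\mu\,S(\rho_t)+rc+c'\;.
\end{equation}
Lower semicontinuity of the entropy gives \eqref{add} as $t\to1$.

\section{Relation with Lindblad equations and Markov chains}\label{seclind}
Consider the equation $\dot\rho_t=\mathcal L_t(\rho_t)$, with
\begin{equation}\label{lind}
\mathcal L_t(\rho)=-i[H,\rho]+\sum_j\left(L_j\rho L_j^\dag-\tfrac12\{L_j^\dag L_j,\rho\}\right).
\end{equation}
We assume that the Hamiltonian $H$ and the finitely many $L_j$ are bounded and piecewise norm-continuous in $t$.

\begin{cor}\label{corlind}
Suppose that $\sum_j[L_j,L_j^\dag]\leq\gamma(t)\,\I$, with $\gamma\geq0$ piecewise continuous.
Then the evolution from time $0$ to time $t$ is $\lambda$-divisible with $\lambda=\exp(-\int_0^t\gamma)$.
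In particular,
\begin{equation}\label{cool}
g^{-1}(S(\rho_t))\geq e^{-\int_0^t\gamma(s)\,ds}\;g^{-1}(S(\rho_0))\;.
\end{equation}
\end{cor}
\begin{proof}
The propagator $\Lambda_{t,s}$ extends to a positive map on the bounded operators, and $\mathcal L_s(\I)=\sum_j[L_j,L_j^\dag]$.
Hence
\begin{equation}
-\partial_s\Lambda_{t,s}(\I)=\Lambda_{t,s}(\mathcal L_s(\I))\leq\gamma(s)\,\Lambda_{t,s}(\I)\;,
\end{equation}
so $\Lambda_{t,s}(\I)\leq\exp(\int_s^t\gamma)\,\I$.
Divide $[0,t]$ into $m$ intervals on which $\gamma$ has the same integral, and apply Theorem \ref{thmmain}.
\end{proof}

The bound \eqref{cool} is a speed limit for cooling that does not depend on the dimension or on the Hamiltonian.
It is sharp, as the attenuator on the first $d$ Fock states shows for $d\to\infty$.
For example, it holds with $\gamma=\Gamma$ for a nonlinear absorber $L=\sum_k\sqrt{w_k}\,|k-1\rangle\langle k|$ with bounded rates, $w_0=0$ and $w_{k+1}-w_k\leq\Gamma$.
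It continues to hold for the total entropy when the absorbing mode is coupled to ancillas by any bounded Hamiltonian.

There is also a classical consequence, which identifies the thinning as extremal among Markov chains.

\begin{cor}
Let $X_t$ be a continuous-time Markov chain on a finite set, with rates $w(x\to y)$.
Suppose that, for some $\gamma\geq0$ and every $x$,
\begin{equation}
\sum_{y\neq x}\left(w(y\to x)-w(x\to y)\right)\leq\gamma\;.
\end{equation}
Then $H(X_t)\geq g\left(e^{-\gamma t}g^{-1}(H(X_0))\right)$.
\end{cor}
\begin{proof}
Apply Corollary \ref{corlind} to a diagonal state, with no Hamiltonian and jump operators $\sqrt{w(x\to y)}\,|y\rangle\langle x|$.
\end{proof}

\section{Conclusion}\label{secconcl}
We have shown that the sharp entropy bound of the one-mode attenuator holds for every $\lambda$-divisible map (Theorem \ref{thmmain}).
The attenuator is extremal in this class also for majorization (Theorem \ref{thmmaj}) and for the R\'enyi inequalities of Theorem \ref{thmrenyi}, including those of order below one.

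Two multimode questions remain open.
We have proved \eqref{many} only for finite-dimensional non-Gaussian factors, at most one of which has a nonclassical input.
We do not know whether it holds for $n$ arbitrary $\lambda$-divisible channels with an entangled input.
We also do not know whether \eqref{reverse} tensorizes on entangled inputs, even for products of attenuators.

\appendices
\section{Auxiliary Lemmas}\label{app}
\begin{lem}\label{lemtan}
Let $0<\lambda<1$ and $E>0$, and let $\mu$ be as in \eqref{muc}.
Then $y=E$ is the unique minimizer of $g(\lambda y)-\mu\,g(y)$ on $[0,\infty)$.
\end{lem}
\begin{proof}
Put $u(y)=y\,g'(y)=y\ln(1+1/y)$.
The derivative of the function to be minimized is $g'(y)\left(u(\lambda y)/u(y)-\mu\right)$, which vanishes at $y=E$.
It suffices to show that $u(\lambda y)/u(y)$ is strictly increasing.
We have
\begin{equation}
\frac{d\ln u}{d\ln y}=1-\frac{1}{(y+1)\ln(1+1/y)}\;.
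\end{equation}
The denominator has derivative $\ln(1+1/y)-1/y<0$.
Thus $d\ln u/d\ln y$ is strictly larger at $\lambda y$ than at $y$, as required.
\end{proof}

\begin{lem}\label{lemprod}
Let $E>0$, let $\tau$ have finite energy, and put $\tau_t=\mathcal P_{E,t}(\tau)$.
Then
\begin{align}
\liminf_{t\downarrow0}\frac{G_E(\tau)-G_E(\tau_t)}{t}&\geq I_E(\tau)\;,\label{prod1}\\
G_E(\tau)-G_E(\tau_t)&\leq t\sup_{0\leq s\leq t}I_E(\tau_s)\;.\label{prod2}
\end{align}
\end{lem}
\begin{proof}
For $\epsilon>0$, let
\begin{equation}
\eta_\epsilon(p)=\epsilon\ln\epsilon-(p+\epsilon)\ln(p+\epsilon)
\end{equation}
and $S_\epsilon(\tau)=\Tr\eta_\epsilon(\tau)$.
Then $S_\epsilon\uparrow S$ as $\epsilon\downarrow0$.
Expanding in the eigenbases of two states $\tau$ and $\tau'$ and using $|\eta_\epsilon''|\leq1/\epsilon$ gives
\begin{multline}\label{klein}
\left|S_\epsilon(\tau')-S_\epsilon(\tau)-\Tr[\eta_\epsilon'(\tau)(\tau'-\tau)]\right|\\
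\leq\|\tau'-\tau\|_2^2/(2\epsilon)\;.
\end{multline}

We first compute the right derivative of $S_\epsilon(\tau_t)$.
Write $\tau_t=\Tr_2[e^{\theta J}\Gamma e^{-\theta J}]$, where $\Gamma=\tau\otimes\omega_E^{\otimes r}$, $J=\sum_i(a_i^\dag b_i-a_ib_i^\dag)$ and $\cos^2\theta=e^{-t}$.
Note that $\theta^2/t\to1$ as $t\to0$.
Put $B=e^{\theta J}-\I$.
Since $\tau$ has finite energy, $B\sqrt\Gamma/\theta\to J\sqrt\Gamma$ in the Hilbert--Schmidt norm.
Moreover $\Tr_2[J\Gamma]=0$, so $\|\tau_t-\tau\|_1=o(\theta)$ and the error in \eqref{klein} is $o(t)$.

The bounded operator $X=\eta_\epsilon'(\tau)\otimes\I$ commutes with $\Gamma$, and $B+B^\dag=-B^\dag B$.
Hence
\begin{equation}
\Tr[\eta'_\epsilon(\tau)(\tau_t-\tau)]=\Tr[XB\Gamma B^\dag]-\Tr[BX\Gamma B^\dag]\;.
\end{equation}
Dividing by $t$ and taking the limit,
\begin{equation}\label{der}
\left.\frac{d^+}{dt}S_\epsilon(\tau_t)\right|_{t=0}=\sum_{j,k}W_{jk}\,p_k\ln\frac{p_k+\epsilon}{p_j+\epsilon}\;,
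\end{equation}
where $W_{jk}=\sum_i\left((E+1)|(a_i)_{jk}|^2+E|(a_i)_{kj}|^2\right)$.
Pairs with $p_j=p_k=0$ are omitted throughout.
The other matrix elements are well defined, because eigenvectors with positive eigenvalue have finite energy.

Define
\begin{align}
R_\epsilon(\tau)&=\sum_{j,k}W_{jk}\int_{p_j}^{p_k}\frac{p_k-u}{u+\epsilon}\,du\;,\\
\chi_\epsilon(\tau)&=\sum_k\int_0^{p_k}\frac{u}{u+\epsilon}\,du\;.
\end{align}
By the commutation relations, the right-hand side of \eqref{der} equals $R_\epsilon(\tau)-r\chi_\epsilon(\tau)$.
By the semigroup property, the same formula gives the right derivative at every time.
All the terms of $R_\epsilon$ are nonnegative.
As $\epsilon\downarrow0$ we have $R_\epsilon\uparrow R_0$ and $\chi_\epsilon\uparrow1$.
Moreover, $\chi_\epsilon(\tau_s)$ is continuous in $s$.

Now $D_{E,i}(\tau)_{jk}=(a_i)_{jk}\left((E+1)p_k-Ep_j\right)$.
The sums of $|(a_i)_{jk}|^2p_k$ and $|(a_i)_{jk}|^2p_j$ over $i,j,k$ are $\langle N\rangle_\tau$ and $\langle N\rangle_\tau+r$.
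Expanding the logarithm in $I_E$ therefore gives
\begin{equation}\label{IR}
I_E(\tau)=R_0(\tau)-r+g'(E)\left(\langle N\rangle_\tau-rE\right)\;.
\end{equation}
We also have $\frac{d}{ds}\langle N\rangle_{\tau_s}=rE-\langle N\rangle_{\tau_s}$.

Thus the continuous function $S_\epsilon(\tau_s)-g'(E)\langle N\rangle_{\tau_s}$ has right derivative at most $I_E(\tau_s)+r(1-\chi_\epsilon(\tau_s))$.
We bound $I_E(\tau_s)$ by its supremum, integrate over $[0,t]$ and let $\epsilon\to0$.
This gives \eqref{prod2}.

For $\epsilon'<\epsilon$, the right derivative of $S_{\epsilon'}(\tau_s)-S_\epsilon(\tau_s)$ is at least $-r(1-\chi_\epsilon(\tau_s))$.
Integrating and letting $\epsilon'\to0$,
\begin{multline}
S(\tau_t)-S(\tau)\geq S_\epsilon(\tau_t)-S_\epsilon(\tau)\\
-r\int_0^t\left(1-\chi_\epsilon(\tau_s)\right)ds\;.
\end{multline}
Hence $\liminf_{t\downarrow0}(S(\tau_t)-S(\tau))/t\geq R_\epsilon(\tau)-r$.
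Letting $\epsilon\to0$ and using \eqref{IR} gives \eqref{prod1}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{holevogain} A. S. Holevo, ``The entropy gain of infinite-dimensional quantum evolutions,'' \emph{Dokl. Math.}, vol. 82, p. 730, 2010.
\bibitem{source} G. De Palma, D. Trevisan, and V. Giovannetti, ``Gaussian states minimize the output entropy of the one-mode quantum attenuator,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, p. 728, 2017.
\bibitem{guha} S. Guha, J. H. Shapiro, and B. I. Erkmen, ``Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture,'' \emph{Phys. Rev. A}, vol. 76, 032303, 2007.
\bibitem{prl} G. De Palma, D. Trevisan, and V. Giovannetti, ``Gaussian states minimize the output entropy of one-mode quantum Gaussian channels,'' \emph{Phys. Rev. Lett.}, vol. 118, 160503, 2017.
\bibitem{norms} G. De Palma, D. Trevisan, and V. Giovannetti, ``The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers,'' \emph{Ann. Henri Poincar\'e}, vol. 19, p. 2919, 2018.
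\bibitem{diag} G. De Palma, D. Trevisan, and V. Giovannetti, ``Multimode Gaussian optimizers for the Wehrl entropy and quantum Gaussian channels,'' arXiv:1705.00499, 2017.
\bibitem{eb} G. De Palma, ``New lower bounds to the output entropy of multi-mode quantum Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, p. 5959, 2019.
\bibitem{epni} OpenAI, ``The entropy photon-number inequality,'' preprint, github.com/openai/math, Sep. 24, 2026.
\bibitem{gao} Y. Gao and G. Adesso, ``Entanglement cost and classical capacity of multimode Gaussian states and channels,'' arXiv:2611.22915, 2026.
\bibitem{beigi} S. Beigi and H. Mehrabi, ``From qubit tensorization to Gaussian optimizers in bosonic systems,'' arXiv:2610.28902, 2026.
\bibitem{passive} G. De Palma, D. Trevisan, and V. Giovannetti, ``Passive states optimize the output of bosonic Gaussian quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, p. 2895, 2016.
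\bibitem{single} G. De Palma, A. Mari, S. Lloyd, and V. Giovannetti, ``Passive states as optimal inputs for single-jump lossy quantum channels,'' \emph{Phys. Rev. A}, vol. 93, 062328, 2016.
\bibitem{faist} P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, ``The minimal work cost of information processing,'' \emph{Nat. Commun.}, vol. 6, 7669, 2015.
\bibitem{renyi} A. R\'enyi, ``A characterization of Poisson processes,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol. 1, p. 519, 1956.
\bibitem{wehrl} A. Wehrl, ``How chaotic is a state of a quantum system?'' \emph{Rep. Math. Phys.}, vol. 6, p. 15, 1974.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. 1, 3rd ed. Wiley, 1968, ch. XVII.
\bibitem{bonami} A. Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier}, vol. 20, p. 335, 1970.
\bibitem{holevobook} A. S. Holevo, \emph{Quantum Systems, Channels, Information: A Mathematical Introduction}. De Gruyter, 2013, ch. 11.
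\end{thebibliography}
\end{document}
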